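\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{enumerate}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\GRO}{\mathrm{GRO}}
\newcommand{\GROW}{\mathrm{GROW}}
\newcommand{\REGROW}{\mathrm{REGROW}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ee}{\varepsilon}

\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{The computational cost of optimal e-values for testing\\ the mean of a bounded random vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
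\maketitle

\begin{abstract}
Arnold and Clerico (2026) found the single-round GROW and REGROW e-variables for testing one value of the mean of a bounded real random variable against another. We ask how far this extends to a random vector with values in a convex body in $\R^d$, where the REGROW value always lies in $[-\log(d+1),0]$. For polytopes given by their vertices, no polynomial-time algorithm approximates this value, or finds a betting parameter attaining it, within any additive constant, unless $\mathrm P=\mathrm{NP}$. The same holds for the error $(\log d)^{1-\ee}$ unless NP has quasi-polynomial-time algorithms. For polynomially conditioned bodies accessed through $N$ membership or linear optimisation queries, with $\mathrm{poly}(d)\le N\le e^d$, we prove unconditionally that the best error a randomised algorithm can guarantee is $\log(d/\log N)+O(1)$. In both models, GROW can be approximated to any accuracy at polynomial cost.
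\end{abstract}

Keywords: \emph{e-variable; relative growth rate; multivariate mean testing; hardness of approximation; query complexity.}

\section{Introduction}
An e-variable is a non-negative statistic whose expectation is at most one under every distribution in the null hypothesis. It can be read as the payoff of a unit bet against the null, so that a large payoff counts as evidence; see \citet{ramdas2025} for an overview.

Against a single alternative $Q$, the usual choice is the e-variable with the largest expected logarithm \citep{grunwald2024,larsson2025a}. For a composite alternative, \citet{grunwald2024} proposed two criteria. GROW maximises the smallest expected logarithm over the alternative. REGROW minimises the largest shortfall with respect to a bettor who knows $Q$. \citet{ram2026} proved duality formulas for both, for bounded e-variables and without domination assumptions.

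\citet{arnold2026} solved both problems for the mean of a random variable with values in an interval. For ``the mean is $\mu_0$'' against ``the mean is $\mu_1$'', they showed that the REGROW e-variable is determined by one scalar equation, which balances two worst-case distributions. They then asked whether their method extends to hypotheses defined by several linear constraints, expecting GROW to be feasible and REGROW to be more difficult.

\textbf{Main contribution.} We show that this difference is intrinsic, and we quantify it. We keep the same two hypotheses and replace the interval by a convex body in $\R^d$. A bet that ignores the alternative always has shortfall at most $\log(d+1)$, so the question is how much an efficient method can improve on this error.

For polytopes, Theorem~\ref{thm:poly} rules out every constant error if $\mathrm P\ne\mathrm{NP}$, and the error $(\log d)^{1-\ee}$ if NP has no quasi-polynomial-time algorithms. For polynomially conditioned bodies accessed through queries, Theorem~\ref{thm:query} finds the best error up to an additive constant, for every budget from polynomial to exponential. In particular, polynomially many queries improve on $\log(d+1)$ by only $\log\log d+O(1)$ in the worst case, even when some bet has shortfall at most $\log 6$. GROW is tractable in both settings. To our knowledge, these are the first computational lower bounds for REGROW.

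The closest earlier result we know is the NP-hardness of minimax regret linear programming \citep{averbakh2005}. There, the objective is linear and the uncertainty set is specified separately from the feasible set. Here one body determines both the bets and the alternatives, and the logarithm confines the value to a range of length $\log(d+1)$. Our proofs use several existing ideas: the encoding of two-prover games as norm maximisation problems \citep{brieden2002,briet2017}, the pruning of lists of formulas \citep{beigel1995,ogihara1995}, the hiding of a spike in a Euclidean ball \citep{brieden2001}, and a volume argument for universal portfolios \citep{blum1999}, which also appears in polytope approximation \citep{naszodi2019}.

\textbf{Notation and definitions.} The sample space $\X\subseteq\R^d$ is a convex body, that is, a compact convex set with non-empty interior. An \emph{instance} consists of $\X$ and two interior points $\mu_0,\mu_1$. The null $\calP$ and the alternative $\calQ$ are the sets of Borel probability measures on $\X$ with mean $\mu_0$ and $\mu_1$, respectively. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $\delta_x$ for a Dirac measure, and $a^+=\max\{a,0\}$. Logarithms are natural and $\log0=-\infty$.

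\section{Preliminaries}
Every e-variable for $\calP$ is pointwise dominated by a \emph{coin-betting e-variable}
\[
E_\alpha(x)=1+\alpha\cdot(x-\mu_0),\qquad \alpha\in I=\{\alpha\in\R^d\mid E_\alpha\ge0\text{ on }\X\};
\]
see \citet{clerico2024} and \citet{larsson2025b}. These are exactly the affine functions that are non-negative on $\X$ and equal to $1$ at $\mu_0$. We call them, and their parameters, \emph{bets}. The set $I$ is a convex body. With $f_\alpha=\log E_\alpha$, put
\[
\GRO(Q)=\sup_{\beta\in I}\E_Q[f_\beta],\qquad
\Reg(\alpha)=\sup_{Q\in\calQ}\big(\GRO(Q)-\E_Q[f_\alpha]\big)\in[0,\infty].
\]
We call $\Reg(\alpha)$ the \emph{regret} of $\alpha$. The two criteria are
\begin{equation}\label{eq:criteria}
\GROW(\calQ)=\sup_{\alpha\in I}\inf_{Q\in\calQ}\E_Q[f_\alpha],\qquad
\REGROW(\calQ)=\sup_{\alpha\in I}\big(-\Reg(\alpha)\big).
\end{equation}

\begin{lemma}\label{lem:basic}
Let $\alpha\in I$ and $r>0$.
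\begin{enumerate}[(a)]
\item If $\alpha-(\beta-\alpha)/r\in I$ for all $\beta\in I$, then $\Reg(\alpha)\le\log(1+r)$.
\item If there are $\beta\in I$, $x\in\X$ and $Q\in\calQ$ with $E_\beta(x)\ge rE_\alpha(x)$ and $Q(\{x\})\ge1-1/r$, then $\Reg(\alpha)\ge\log(r/4)$.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), non-negativity of the bet $\alpha-(\beta-\alpha)/r$ says that $E_\beta\le(1+r)E_\alpha$. In (b), we may assume $r>4$ and $\E_Q[f_\alpha]>-\infty$. The bet $(E_\alpha+E_\beta)/2$ is at least $E_\alpha/2$ everywhere and at least $rE_\alpha/2$ at $x$. Hence $\Reg(\alpha)\ge(1-1/r)\log r-\log2$, and $(\log r)/r<\log2$.
\end{proof}

By the Minkowski--Radon inequality, the centroid of a convex body in $\R^d$ divides each chord through it in a ratio of at most $d:1$. The centroid of $I$ therefore satisfies (a) with $r=d$, and
\begin{equation}\label{eq:trivial}
-\log(d+1)\le\REGROW(\calQ)\le0.
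\end{equation}
This centroid does not depend on $\mu_1$. It is the first bet of the uniform mixture strategy of \citet{cover1991}. The next example shows that \eqref{eq:trivial} is sharp up to a constant, by the mechanism that underlies all our lower bounds.

\begin{example}[A simplex]\label{ex:simplex}
Let $d\ge2$, $\X=\{x\ge0\mid\sum_ix_i\le d^3\}$, $\mu_0=\mathbf1$ and $\mu_1=d\mathbf1$. The points $de_1,\dots,de_d$ have average $\mu_0$, so each bet has $E_\alpha(de_i)\le1$ for some $i$. The bet $x\mapsto x_i$ pays $d$ at that point. The alternative can put mass $1-1/d$ on $de_i$, because the remaining mass can be placed at $d\mu_1-d(d-1)e_i\in\X$ to restore the mean. Lemma~\ref{lem:basic}(b) gives $\REGROW(\calQ)\le-\log(d/4)$.
\end{example}

We consider two tasks for each criterion. An algorithm \emph{locates} the criterion within $\Delta$ if it returns an interval of length at most $\Delta$ that contains its value. It \emph{solves} the criterion within $\Delta$ if it returns a parameter $\alpha\in I$ whose objective in \eqref{eq:criteria} is at least the value minus $\Delta$.

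\section{The cost of (RE)GROW optimality for multivariate mean testing}
In the first result, $\X$ is the convex hull of a given list of rational points, $\mu_0$ and $\mu_1$ are rational, and algorithms are deterministic.

\begin{theorem}\label{thm:poly}
For such instances, the following hold.
\begin{enumerate}[(a)]
\item GROW can be located and solved within $\ee\in(0,1)$ in time polynomial in the input length and $\log(1/\ee)$. REGROW can be located and solved within $2\log(d+1)$ in polynomial time.
\item Fix $\Delta>0$. It is NP-hard to distinguish $\REGROW(\calQ)\ge-4$ from $\REGROW(\calQ)<-4-\Delta$. Unless $\mathrm P=\mathrm{NP}$, REGROW can be neither located nor solved within $\Delta$ in polynomial time.
\item Fix $\ee\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$, REGROW can be neither located nor solved within $(\log d)^{1-\ee}$ in polynomial time.
\end{enumerate}
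\end{theorem}

\noindent\emph{Proof sketch for (b) and (c).} From a Boolean formula we build a polytope in which the bets play the role of one prover in a two-prover game, and the alternatives play the other. The mean constraint limits the second prover to one answer per question on average. If the formula is satisfiable, then for every bet $\alpha$ the provers can agree on a point where another bet pays much more than $\alpha$, as in Example~\ref{ex:simplex}. Otherwise, a fixed bet has bounded regret. This separates the values.

For solving, a further step is needed, because a bettor can hedge between two cases at a cost of $\log2$. We combine $k$ formulas in one polytope, so that a bet must divide its capital among them. A nearly optimal bet then identifies a formula that can be discarded without losing satisfiability of the list. Repeating this decides satisfiability. The full proof is in Supplement~\ref{app:poly}.\hfill$\square$

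\medskip
The second result needs no complexity assumption. Call an instance \emph{$\kappa$-conditioned} if $\X$ contains the balls of radius $1/\kappa$ around $\mu_0$ and $\mu_1$, and lies in the ball of radius $\kappa$ around $\mu_0$. The algorithm receives $d,\kappa,\mu_0,\mu_1$ and learns about $\X$ through two kinds of query. A \emph{membership query} asks whether a given point lies in $\X$. An \emph{optimisation query} returns the maximiser over $\X$ of a given linear function, the one of least norm in case of ties. Only queries are counted.

\begin{theorem}\label{thm:query}
There is an absolute constant $C$ such that, for all $d\ge2$ and $\kappa\ge d^3$, the following hold on the class of $\kappa$-conditioned instances in $\R^d$.
\begin{enumerate}[(a)]
\item A deterministic algorithm locates and solves GROW within $\ee\in(0,1)$ with at most $(\kappa/\ee)^C$ queries.
\item If $\kappa^C\le N\le e^d$, a randomised algorithm with at most $N$ queries locates and solves REGROW within $\log(d/\log N)+C$, with probability at least $2/3$ on every instance.
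\item If $\kappa^C\le N\le e^d$, no randomised algorithm with at most $N$ queries locates REGROW within $\log(d/\log N)-C$ with probability at least $2/3$ on every instance. The same is true for solving, even on the instances with $\REGROW(\calQ)\ge-\log6$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof sketch for (b) and (c).} For a fixed $\beta\in I$, a uniformly random bet dominates $sE_\beta$ with probability at least $(1-s)^d$. A random list of about $e^{2sd}$ bets can therefore replace the supremum over $\beta$, at a loss of $\log(1/s)+O(1)$. The problem with a finite list is tractable.

For the lower bound, $\X$ is a truncated cone over a modified unit ball. For a random unit vector $v$ and $m$ of order $d/\log N$, we add a spike at $\sqrt m\,v$ and cut the opposite side at distance $1/\sqrt m$. The queries are unlikely to detect either change. The cut permits a stake of $\sqrt m$ in direction $v$, which pays about $m$ at the spike. The full proof is in Supplement~\ref{app:query}.\hfill$\square$

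\begin{remark}
\citet{arnold2026} also consider the alternative ``the mean differs from $\mu_0$''. For this alternative, Dirac measures show that the regret of $\alpha$ is $\sup_x\log(\bar E(x)/E_\alpha(x))$, where $\bar E=\max_{\beta\in I}E_\beta$. Since $\bar E$ is convex, on a polytope it suffices to maximise $\theta$ subject to $E_\alpha\ge\theta\bar E$ at the listed points. This is a linear programme, as is each evaluation of $\bar E$. The hardness in Theorem~\ref{thm:poly} thus comes from having to make the best use of the known mean $\mu_1$.
\end{remark}

On an interval, the worst-case distributions have at most two atoms. One might suspect that the difficulty in $\R^d$ comes from distributions with larger supports. However, all our lower bounds on the regret use distributions with two atoms, so the hardness statements remain true when $\calQ$ is restricted to these.

Nor does the difficulty lie in evaluating the convex envelopes used by \citet{arnold2026}. Proposition~\ref{prop:list} in the Supplement optimises against any short list of benchmark bets with payoffs bounded away from zero. What is expensive is the search over all benchmarks $\beta$, which is absent from GROW and which their one-dimensional analysis reduces to two candidates.

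\section{Discussion}
The explicit REGROW solution on an interval has no efficiently computable counterpart on general polytopes, even approximately, unless $\mathrm P=\mathrm{NP}$. In the query model, for polynomially conditioned bodies, a bounded error requires exponentially many queries in the dimension.

Our results have three limitations. First, the hard sample spaces are constructed for the purpose and are very asymmetric about $\mu_0$. We do not know the complexity of REGROW on the box $[0,1]^d$. Second, solving means returning a betting parameter, that is, an admissible e-variable in its standard form. The lower bounds for solving do not cover inadmissible e-variables represented in other ways, although those for locating involve no choice of representation. Third, for polytopes a gap remains between $(\log d)^{1-\ee}$ and $\log d$. It comes from the size of the repeated games in the reduction.

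\section*{}
\vspace{-3em}
\clearpage
\begin{center}{\LARGE\bfseries Supplementary Material}\end{center}
\appendix

\section{Optimising against finitely many benchmarks}
We first record the standard dual form of the envelope.

\begin{lemma}\label{lem:dual}
For a $\kappa$-conditioned instance and a continuous $F:\X\to[-L,L]$,
\[
\sup_{Q\in\calQ}\E_Q[F]=\min_{\|\lambda\|\le2L\kappa}\ \max_{x\in\X}\big\{F(x)-\lambda\cdot(x-\mu_1)\big\}.
\]
\end{lemma}
\begin{proof}
Integration gives ``$\le$''. Let $\hat F(\mu)$ be the supremum of $\E_Q[F]$ over the distributions with mean $\mu$. This function is concave, bounded by $L$ in absolute value, and at least $F$. It has a supergradient $\lambda$ at the interior point $\mu_1$, so $F(x)\le\hat F(x)\le\hat F(\mu_1)+\lambda\cdot(x-\mu_1)$ on $\X$. If $\lambda\ne0$, the choice $x=\mu_1-\lambda/(\kappa\|\lambda\|)$ shows that $\|\lambda\|\le2L\kappa$.
\end{proof}

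\begin{proposition}\label{prop:list}
Consider a $\kappa$-conditioned instance with $\kappa\ge\max\{d,2\}$. Given $\beta_1,\dots,\beta_n\in\frac12I$ and $\ee\in(0,1/2)$, let
\[
\Phi(\alpha)=\max_{j\le n}\sup_{Q\in\calQ}\E_Q[f_{\beta_j}-f_\alpha].
\]
With $(n\kappa/\ee)^{O(1)}$ optimisation queries, a deterministic algorithm finds $\hat\alpha\in I$ and $\hat\phi\in\R$ such that $\Phi(\hat\alpha)\le\hat\phi\le\inf_I\Phi+4\ee$.
\end{proposition}
\begin{proof}
Translate so that $\mu_0=0$. Then $I$ lies between the centred balls of radii $1/\kappa$ and $\kappa$.

\emph{A convex programme.} The bets $\beta_j$, and all bets in $(1-\ee)I$, take values in $[\ee,1+\kappa^2]$. Put $L=\log((1+\kappa^2)/\ee)$. Let $D$ be the set of $\omega=(\alpha,\lambda_1,\dots,\lambda_n)$ with $\alpha\in(1-\ee)I$ and $\|\lambda_j\|\le2L\kappa$, and define
\begin{equation}\label{eq:psi}
\psi_{j,x}(\omega)=f_{\beta_j}(x)-f_\alpha(x)-\lambda_j\cdot(x-\mu_1),\qquad
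\Psi(\omega)=\max_{j\le n}\max_{x\in\X}\psi_{j,x}(\omega).
\end{equation}
These functions are convex and continuous on $D$, and $|\Psi|\le5L\kappa^2$. Lemma~\ref{lem:dual} and the inequality $E_{(1-\ee)\alpha}\ge(1-\ee)E_\alpha$ give
\begin{equation}\label{eq:relax}
\Phi(\alpha)\le\Psi(\omega)\quad\text{on }D,\qquad \min_D\Psi\le\inf_I\Phi+2\ee.
\end{equation}

\emph{Evaluating $\Psi$.} Fix $\omega\in D$ and $j$. Let $\Pi$ be the orthogonal projection onto the span of $\alpha,\beta_j,\lambda_j$, which has dimension at most three. For $x,x'\in\X$,
\[
|\psi_{j,x}(\omega)-\psi_{j,x'}(\omega)|\le G\|\Pi(x-x')\|,\qquad G=2\kappa/\ee+2L\kappa.
\]
Make an optimisation query for each direction in an $\eta$-net of the unit sphere of this span, where $\eta=\ee/(2\kappa G)$. This takes $O(\eta^{-2})$ queries. Let $\X'\subseteq\X$ be the convex hull of the answers and $0$. The support functions of $\Pi\X$ and $\Pi\X'$ differ by at most $2\eta\kappa$ on unit vectors, so their Hausdorff distance is at most $\ee/G$. Maximising over $\X'$ needs no more queries. Doing this for each $j$, we find a pair $(j,x)$ with $\psi_{j,x}(\omega)\ge\Psi(\omega)-\ee$.

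\emph{Minimising $\Psi$.} We use the centre-of-gravity method. Let $D_0\supseteq D$ be obtained by replacing the constraint on $\alpha$ with $\|\alpha\|\le\kappa$. At step $t$, let $\omega_t$ be the centroid of $D_t$, with first component $\alpha_t$. One query finds a minimiser $x$ of $\alpha_t\cdot x$ over $\X$.

If $\alpha_t\cdot x<-(1-\ee)$, intersect $D_t$ with $\{\alpha\cdot x\ge\alpha_t\cdot x\}$. This removes no point of $D$. Otherwise $\omega_t\in D$. In that case, find $\psi=\psi_{j,x}$ as in the previous paragraph, record $\phi_t=\psi(\omega_t)+\ee\ge\Psi(\omega_t)$, and intersect $D_t$ with $\{\nabla\psi(\omega_t)\cdot(\omega-\omega_t)\le0\}$. By convexity, each $\omega\in D$ removed at this step satisfies $\Psi(\omega)\ge\psi(\omega)\ge\phi_t-\ee$. If the gradient vanishes, this holds on all of $D$, and we stop.

Let $\omega^\star$ minimise $\Psi$ on $D$, and set $\theta=\ee/(10L\kappa^2)$. On $D'=(1-\theta)\omega^\star+\theta D$ we have $\Psi\le\min_D\Psi+\ee$. The volume of $D'$ is at least $(\theta/(2\kappa^2))^{d(n+1)}$ times that of $D_0$. Each cut passes through the centroid, so it multiplies the volume by at most $1-1/e$ \citep{grunbaum1960}. After $O(dn\log(\kappa/\ee))$ steps, we have therefore stopped or removed a point of $D'$. In both cases the smallest recorded $\phi_t$ is at most $\min_D\Psi+2\ee$. Return it with the corresponding $\alpha_t$, and apply \eqref{eq:relax}.
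\end{proof}

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}
\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
A rational instance is $\kappa$-conditioned with $\log\kappa$ polynomial in the input length. Take $n=1$ and $\beta_1=0$ in \eqref{eq:psi}, so that $\inf_I\Phi=-\GROW(\calQ)$. Now $\psi_{1,x}(\omega)$ is convex in $x$, so the maximum over $\X$ is attained at a listed point. Thus $\Psi$ is an explicit maximum of finitely many convex functions, and $D$ is the product of an explicit polytope and a ball. The logarithms of the Lipschitz constant and of the relevant radii are polynomial in the input length and $\log(1/\ee)$. The ellipsoid method minimises such a function within $\ee$ in polynomial time \citep[Chapter~4]{gls1988}. By \eqref{eq:relax}, this proves the first claim after rescaling $\ee$.

For REGROW, \eqref{eq:trivial} locates the value. By \citet[Theorem~4.6.1]{gls1988}, one can compute in polynomial time a point $\alpha$ and a centred ellipsoid $\mathcal E$ with $\alpha+\mathcal E/r\subseteq I\subseteq\alpha+\mathcal E$, where $r=(d+1)\sqrt d$. Lemma~\ref{lem:basic}(a) gives $\Reg(\alpha)\le\log(1+r)\le2\log(d+1)$.
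\end{proof}

\subsection*{From formulas to vectors}
A \emph{projection game} consists of finite sets $U,W$ of questions, finite sets $\Sigma,\Gamma$ of labels, and a list of edges. Each edge $e$ has endpoints $u_e\in U$, $w_e\in W$ and a map $\pi_e:\Sigma\to\Gamma$. The \emph{value} of the game is the maximum of $\Pr_e[\pi_e(A(u_e))=B(w_e)]$ over labellings $A:U\to\Sigma$ and $B:W\to\Gamma$, where $e$ is uniform. We use the following consequence of the PCP theorem and parallel repetition.

\begin{proposition}[\citealp{arora1998,raz1998}]\label{prop:pcp}
Given a 3-CNF formula of size at most $n$, where $n\ge2$, and an integer $\ell\ge1$, one can construct deterministically, in time $n^{O(\ell)}$, a projection game whose value is $1$ if the formula is satisfiable and at most $2^{-\ell}$ otherwise.
\end{proposition}

\begin{lemma}\label{lem:vectors}
Given such a formula and $\eta=2^{-\ell}$, one can construct in time $n^{O(\ell)}$ finite sets $U,\Sigma$, a rational probability vector $(p_u)_{u\in U}$, and rational vectors $(z_{u,\sigma})_{u\in U,\sigma\in\Sigma}$ with $\|z_{u,\sigma}\|_1\le p_u$, with the following properties. For $A:U\to\Sigma$, write $z_A=\sum_uz_{u,A(u)}$.
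\begin{enumerate}[(a)]
\item If the formula is unsatisfiable, then $\sum_u\max_\sigma(b\cdot z_{u,\sigma})^+\le\eta\|b\|_\infty$ for every vector $b$.
\item If it is satisfiable, then for every $b$ there are a labelling $A$ and a sign vector $b'$ such that
\[
b\cdot z_A\le\eta\|b\|_\infty,\qquad b'\cdot z_A=1,\qquad b'\cdot z_{u,\sigma}\ge0\quad\text{for all }u,\sigma.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Take the game of Proposition~\ref{prop:pcp} with $2\ell$ in place of $\ell$. Append a tag $\tau\in\{1,\dots,\eta^{-2}\}$ to the labels on both sides, and let every $\pi_e$ preserve the tag. From now on, $\Sigma$ and $\Gamma$ denote the tagged label sets. If the formula is unsatisfiable, the value is still at most $\eta^2$. If it is satisfiable, then for each $\tau$ there is a pair $(A_\tau,B_\tau)$ that satisfies all edges and uses only the tag $\tau$.

Identify $\Gamma$ with a subset of $\mathbb F_2^q$, where $2^q\le2|\Gamma|$. Put $p_u=\Pr_e[u_e=u]$. The vectors have coordinates $(w,\chi)\in W\times\mathbb F_2^q$, given by
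\[
z_{u,\sigma}(w,\chi)=2^{-q}\,\E_e\big[\mathbf1\{u_e=u,\ w_e=w\}(-1)^{\chi\cdot\pi_e(\sigma)}\big].
\]
Clearly $\|z_{u,\sigma}\|_1\le p_u$. For weights $\lambda_{u,\sigma}\ge0$ with $\sum_\sigma\lambda_{u,\sigma}\le1$ for every $u$, define
\[
g_w(\gamma)=\E_e\Big[\mathbf1\{w_e=w\}\sum_{\sigma:\,\pi_e(\sigma)=\gamma}\lambda_{u_e,\sigma}\Big].
\]
Then $\sum_w\|g_w\|_1\le1$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{align}
\Big\|\sum_{u,\sigma}\lambda_{u,\sigma}z_{u,\sigma}\Big\|_1
&=\sum_w2^{-q}\sum_\chi\Big|\sum_\gamma g_w(\gamma)(-1)^{\chi\cdot\gamma}\Big|
\le\sum_w\|g_w\|_2\nonumber\\
&\le\sum_w\big(\|g_w\|_1\|g_w\|_\infty\big)^{1/2}
\le\Big(\sum_w\|g_w\|_\infty\Big)^{1/2}.\label{eq:parseval}
\end{align}

For (a), consider each $u$ with $\max_\sigma b\cdot z_{u,\sigma}>0$ and put weight one on a maximising label. Set all other weights to zero. Labelling each $w$ by a maximiser of $g_w$ shows that $\sum_w\|g_w\|_\infty$ is at most the value of the game, and hence at most $\eta^2$. Now apply \eqref{eq:parseval}.

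For (b), let $\lambda_{u,\cdot}$ be the law of $A_\tau(u)$ for a uniform tag $\tau$. Each $g_w$ is then spread evenly over the $\eta^{-2}$ labels $B_\tau(w)$, so $\sum_w\|g_w\|_\infty=\eta^2$. By \eqref{eq:parseval}, the average of $b\cdot z_{A_\tau}$ is at most $\eta\|b\|_\infty$. Choose a tag for which this bound holds, and set $A=A_\tau$ and $b'(w,\chi)=(-1)^{\chi\cdot B_\tau(w)}$. By orthogonality of characters,
\[
b'\cdot z_{u,\sigma}=\Pr_e\big[u_e=u,\ \pi_e(\sigma)=B_\tau(w_e)\big].
\]
This is non-negative, and equals $p_u$ for $\sigma=A(u)$.
\end{proof}

\subsection*{From vectors to a testing problem}
Let $k\ge1$ and $V\ge2$ be powers of two, and let $\varphi_1,\dots,\varphi_k$ be formulas of size at most $n$. Apply Lemma~\ref{lem:vectors} to each with $\eta=1/(kV)$. Make the resulting question sets $U_1,\dots,U_k$ disjoint, and place the vectors of different formulas in disjoint blocks of coordinates. Write $U=\bigcup_jU_j$, let $S$ be the total number of pairs $(u,\sigma)$, and put $M=VS\ge2|U|$.

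A point of the sample space is written $x=(t,h,z)$, where $t\in\R^U$, $h\in\R$, and $z$ collects the blocks. Define
\[
y_{u,\sigma}=(ke_u,\ 0,\ Vz_{u,\sigma}),\qquad s_{u,\sigma}=(0,\ Vp_u,\ Vz_{u,\sigma}),
\]
and let $\X$ be the convex hull of all the points
\begin{equation}\label{eq:points}
(0,\pm1,0),\qquad(0,0,\pm e_i),\qquad(Me_u,0,0),\qquad My_{u,\sigma},\qquad Ms_{u,\sigma}.
\end{equation}
Since $0\in\X$, every non-negative combination of the $y_{u,\sigma}$ and $s_{u,\sigma}$ with total weight at most $M$ lies in $\X$. The two means are
\begin{equation}\label{eq:means}
\mu_0=(\mathbf1,0,0),\qquad\mu_1=\sum_{u\in U}\Big(y_{u,A(u)}+\sum_{\sigma\ne A(u)}s_{u,\sigma}\Big).
\end{equation}
Here $A$ is any labelling of $U$. The choice is irrelevant, because $y_{u,\sigma}-s_{u,\sigma}$ does not depend on $\sigma$. Note that $\E_Q[t_u]=k$ for all $Q\in\calQ$.

Both means are interior points. Indeed, \eqref{eq:means} expresses each of them through points of the last three types in \eqref{eq:points}, with total weight less than one. Spread the remaining weight evenly over the points of the first two types. The points with positive weight then affinely span the whole space.

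Write a bet as $c+a\cdot t+b_0h+b\cdot z$, where $c+\sum_ua_u=1$. Non-negativity at the first three types of points gives $|b_0|,\|b\|_\infty\le c$ and $a_u\ge-c/M$. Hence $c/2+\sum_ua_u^+\le1$, and so
\begin{equation}\label{eq:coeff}
|b_0|,\ \|b\|_\infty\le c\le2,\qquad\sum_{u\in U}a_u^+\le1.
\end{equation}
We call $\sum_{u\in U_j}a_u^+$ the \emph{stake} of the bet on $\varphi_j$. The $k$ stakes sum to at most one.

\begin{lemma}\label{lem:gap}
For this instance, the following hold.
\begin{enumerate}[(a)]
\item If no formula is satisfiable, some bet has regret at most $\log(24+4k)$.
\item If exactly one formula is satisfiable, some bet has regret at most $\log(24+4k+4V/k)$.
\item A bet with stake at most $1/k$ on some satisfiable formula has regret at least $\log(V/20)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a) and (b), let $j$ be the index of the satisfiable formula, or any index if there is none. Consider the affine function
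\[
E^\circ(x)=\frac12+\frac h4+\frac12\sum_{u\in U_j}p_ut_u,
\]
which equals $1$ at $\mu_0$. Each $x\in\X$ can be written as
\[
x=(t',h',z')+\sum_{u,\sigma}\lambda_{u,\sigma}y_{u,\sigma}+\sum_{u,\sigma}\nu_{u,\sigma}s_{u,\sigma},
\qquad t',\lambda,\nu\ge0,\quad|h'|+\|z'\|_1\le1.
\]
Put $H=V\sum_{u,\sigma}\nu_{u,\sigma}p_u\ge0$. Then $h=h'+H$ and $t_u\ge k\sum_\sigma\lambda_{u,\sigma}\ge0$. In particular,
\begin{equation}\label{eq:player}
E^\circ(x)\ge\frac{1+H}4+\frac12\sum_{u\in U_j}p_ut_u\ge\frac14,
\end{equation}
so $E^\circ$ is a bet. Let $E_\beta$ be any bet, with coefficients as in \eqref{eq:coeff}, and put $\xi_u=\max_\sigma(b\cdot z_{u,\sigma})^+\le2p_u$. The constant term and $(h',z')$ contribute at most $4$ to $E_\beta(x)$, and the $s_{u,\sigma}$ contribute at most $4H$. Therefore
\begin{equation}\label{eq:rival}
E_\beta(x)\le4(1+H)+\sum_{u\in U}a_u^+t_u+\frac Vk\sum_{i=1}^k\sum_{u\in U_i}\xi_ut_u.
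\end{equation}
Divide by $E^\circ(x)$, use \eqref{eq:player}, and take the expectation under any $Q\in\calQ$. The first term of \eqref{eq:rival} contributes at most $16$, pointwise. The second contributes at most $4k$. If $\varphi_i$ is unsatisfiable, Lemma~\ref{lem:vectors}(a) gives $\sum_{u\in U_i}\xi_u\le2\eta$, so block $i$ contributes at most $8V\eta=8/k$. If $\varphi_j$ is satisfiable, block $j$ contributes at most $4V/k$, pointwise, because $\xi_u\le2p_u$. Jensen's inequality, $\E_Q[\log(E_\beta/E^\circ)]\le\log\E_Q[E_\beta/E^\circ]$, now gives (a) and (b).

For (c), let $E_\alpha$ have stake at most $1/k$ on a satisfiable $\varphi_j$. Apply Lemma~\ref{lem:vectors}(b) to block $j$ of its coefficient vector $b$. This gives a labelling $A$ of $U_j$ and a vector $b'$, which we extend by zero to the other blocks. The function $E_\beta=1+b'\cdot z$ is non-negative at all the points \eqref{eq:points} and equals $1$ at $\mu_0$, so it is a bet. Set
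\[
y=\sum_{u\in U_j}y_{u,A(u)},\qquad x=\frac y{1-1/V},\qquad x'=V(\mu_1-y).
\]
Use \eqref{eq:means} with any extension of $A$. It shows that $x$ and $x'$ are non-negative combinations of the $y_{u,\sigma}$ and $s_{u,\sigma}$, with total weights at most $2|U|$ and $VS$. Both therefore lie in $\X$, and $Q=(1-1/V)\delta_x+(1/V)\delta_{x'}$ belongs to $\calQ$. Finally,
\[
(1-1/V)E_\beta(x)\ge V,\qquad
(1-1/V)E_\alpha(x)\le c+k\sum_{u\in U_j}a_u^++2V\eta\le5.
\]
Lemma~\ref{lem:basic}(b) with $r=V/5$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b) and (c)]
The instance above is constructed in time $n^{O(\log(kV))}$.

\emph{Locating.} Take $k=1$, so that the condition on the stake in Lemma~\ref{lem:gap}(c) holds for every bet. If the formula is unsatisfiable, then $\REGROW(\calQ)\ge-\log28>-4$. If it is satisfiable, then $\REGROW(\calQ)\le-\log(V/20)$. A sufficiently large constant $V$ proves the claims in (b) about the value.

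\emph{Solving.} Take $k\ge2$ and $V=k^2$. Suppose that we can solve REGROW on these instances with error less than $\log(k/400)$. Given $k$ formulas, compute such a bet and delete a formula on which its stake is smallest, hence at most $1/k$.

The deleted formula cannot be the only satisfiable one. Otherwise the optimal regret would be at most $\log(24+8k)\le\log(20k)$ by Lemma~\ref{lem:gap}(b), while the computed bet would have regret at least $\log(k^2/20)$ by Lemma~\ref{lem:gap}(c). The difference is $\log(k/400)$, a contradiction. So deletion preserves whether a list contains a satisfiable formula.

To decide a formula $\varphi$ of size $n$, start with the list $\{\varphi\}$ and go through the variables in order. For each variable, replace every formula in the list by its two restrictions. Then apply the deletion step to any $k$ members, repeatedly, until fewer than $k$ remain. At the end, every formula in the list is constant, and one of them is true exactly when $\varphi$ is satisfiable. This takes at most $nk$ calls to the solver. A sufficiently large constant $k$ completes (b).

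\emph{Growing errors.} For (c), let $\ell=\lceil(\log n)^{1/\ee}\rceil$. Take $V=2^\ell$ in the first argument and $k=2^\ell$ in the second. Both then tolerate an error of $\ell\log2-O(1)$. The instances have size $n^{O(\ell)}$, so $\log d=O(\ell^{1+\ee})$ and $(\log d)^{1-\ee}=O(\ell^{1-\ee^2})=o(\ell)$. A polynomial-time algorithm with this error would therefore decide 3-SAT in time $n^{O(\ell)}=2^{(\log n)^{O(1)}}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:query}}\label{app:query}
\begin{proof}[Proof of Theorem~\ref{thm:query}(a) and (b)]
Part (a) is Proposition~\ref{prop:list} with $n=1$, $\beta_1=0$ and $\ee/4$ in place of $\ee$.

For (b), fix $s\in(0,1/2]$. Let $\mathcal N\subseteq I$ be a $(1/\kappa)$-net of $I$ with $|\mathcal N|\le(3\kappa^2)^d$; it is used only in the analysis. For $\beta\in\mathcal N$, the set $s\beta+(1-s)I$ occupies a fraction $(1-s)^d\ge e^{-2sd}$ of the volume of $I$, and all its bets dominate $sE_\beta$. Let $\gamma_1,\dots,\gamma_n$ be independent and uniform on $I$, where
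\[
n=\big\lceil e^{2sd}\big(d\log(3\kappa^2)+3\big)\big\rceil\le e^{2sd}\kappa^2.
\]
By a union bound, with probability at least $1-e^{-3}$ each of these sets contains some $\gamma_j$. Assume that this happens, and put $\beta_j=\gamma_j/2$. For any $\beta'\in I$, some $\beta\in\mathcal N$ satisfies $E_{\beta'}\le1+E_\beta$ on $\X$. Hence, for some $j$,
\[
E_{\beta_j}=\frac{1+E_{\gamma_j}}2\ge\frac{1+sE_\beta}2\ge\frac s2E_{\beta'}.
\]
The function $\Phi$ of Proposition~\ref{prop:list} therefore satisfies $\Phi\le\Reg\le\Phi+\log(2/s)$. Applying that proposition with $\ee=1/4$ gives
\[
\hat\phi-1\le\inf_I\Reg\le\Reg(\hat\alpha)\le\hat\phi+\log(2/s).
\]
This locates and solves REGROW within $\log(2/s)+1$.

It remains to draw the sample. For a convex body lying between two given concentric balls, one can sample within total variation distance $\tau$ of the uniform law, with a number of membership tests polynomial in the dimension, the ratio of the radii and $1/\tau$ \citep{dyer1991,kannan1997}. One optimisation query for $\X$ tests membership in $I$. With $\tau=1/(10n)$, the total failure probability is at most $e^{-3}+1/10<1/3$.

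The number of queries is at most $(n\kappa)^{C_1}\le(e^{2sd}\kappa^3)^{C_1}$, for an absolute constant $C_1\ge1$. Choose $s=\log N/(4C_1d)\le1/4$. If $C\ge6C_1$, the number of queries is at most $N$. The error is $\log(d/\log N)+\log(8C_1)+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}(c)]
Take $C\ge8$, so that $N\ge\max\{d,40\}$, and put
\[
m=\Big\lfloor\frac{d-1}{6\log N}\Big\rfloor.
\]
If $m<2$, then $\log(d/\log N)-C<0$ and there is nothing to prove. Otherwise $m\ge d/(24\log N)$, and so $\log(m/48)>\log(d/\log N)-8$. It is enough to exclude every error below $\log(m/48)$.

\emph{The instances.} Let $\mathbb B$ be the unit ball of $\R^{d-1}$, and let $v_1,\dots,v_m$ be a uniformly random orthonormal system in $\R^{d-1}$. For $k\in\{0,1,m\}$, define
\begin{align*}
L_k&=\conv\big(\mathbb B\cup\{\sqrt m\,v_i\mid i\le k\}\big)\cap\{z\mid1+\sqrt m\,v_i\cdot z\ge0\text{ for all }i\le k\},\\
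\X_k&=\{(h,z)\mid0\le h\le d^2,\ z\in hL_k\},\qquad\mu_0=(1,0),\qquad\mu_1=(d,0).
\end{align*}
We have $m^{-1/2}\mathbb B\subseteq L_k\subseteq\sqrt m\,\mathbb B$. So $\X_k$ contains the balls of radius $1/(2\sqrt d)$ around both means, and lies within distance $d^{5/2}$ of $\mu_0$. All these instances are $\kappa$-conditioned, and $\X_0$ does not depend on the $v_i$.

Write a bet as $E_\alpha(h,z)=1+a(h-1)+b\cdot z$. Non-negativity at $(0,0)$, at $(2,0)$ and on the slice $h=1$ gives
\begin{equation}\label{eq:conebets}
|a|\le1,\qquad1+b\cdot z\ge0\quad\text{for all }z\in L_k.
\end{equation}
For $i\le k$, the function $E^{(i)}=h+\sqrt m\,v_i\cdot z$ is a bet on $\X_k$. It pays $1+m$ at $x_i=(1,\sqrt m\,v_i)\in\X_k$. The point
\[
x_i'=d\mu_1-(d-1)x_i=\big(d^2-d+1,\ -(d-1)\sqrt m\,v_i\big)
\]
also lies in $\X_k$, because its coordinates satisfy $\|z\|/h\le\sqrt m/d\le m^{-1/2}$. Hence $(1-1/d)\delta_{x_i}+(1/d)\delta_{x_i'}\in\calQ$. By Lemma~\ref{lem:basic}(b) with $r=m/2$, every bet on $\X_k$ satisfies
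\begin{equation}\label{eq:spike}
E_\alpha(x_i)\le2\ \text{ for some }i\le k\quad\Longrightarrow\quad\Reg(\alpha)\ge\log(m/8).
\end{equation}

\emph{The three values.} On $\X_0$, \eqref{eq:conebets} gives $\|b\|\le1$, so every bet is at most $2+2h$. The bet $(1+h)/2$ therefore has regret at most $\log4$.

On $\X_1$, write $b=b_\perp+\tau v_1$ with $b_\perp\perp v_1$. The set $L_1$ contains the unit ball of $v_1^\perp$ and the points $\sqrt m\,v_1$ and $-v_1/\sqrt m$. So $\|b_\perp\|\le1$ and $-1/\sqrt m\le\tau\le\sqrt m$. For $(h,z)\in\X_1$, the component of $z$ orthogonal to $v_1$ has norm at most $h$, which gives $b_\perp\cdot z\le h$. Moreover, $\tau v_1\cdot z$ is at most $E^{(1)}(h,z)$ when $v_1\cdot z\ge0$, and at most $h/m$ otherwise. Every bet is thus at most $2+3h+E^{(1)}$. Dividing this function by $6$ gives a bet, whose regret is at most $\log6$.

On $\X_m$, the unit vector $-m^{-1/2}\sum_iv_i$ belongs to $L_m$, so $\sum_ib\cdot v_i\le\sqrt m$. The average of $E_\alpha(x_i)=1+\sqrt m\,b\cdot v_i$ over $i$ is then at most $2$. By \eqref{eq:spike}, every bet has regret at least $\log(m/8)$.

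\emph{The queries.} Call a unit vector $\zeta\in\R^{d-1}$ \emph{ordinary} if $|v_i\cdot\zeta|<m^{-1/2}$ for all $i\le m$. For each $k$, an ordinary $\zeta$ lies in $L_k$ and is the unique maximiser of $z\mapsto\zeta\cdot z$ over $L_k$. In particular, $L_k$ meets the ray through $\zeta$ in the segment $[0,\zeta]$.

A query of either kind is specified by a vector in $\R\times\R^{d-1}$. Suppose that its second component is zero or a positive multiple of an ordinary vector $\zeta$. Then the answer is the same for $\X_0$, $\X_1$ and $\X_m$. A membership query $(h,z)$ is answered positively exactly when $\|z\|\le h\le d^2$. An optimisation query $(c_0,c)$ returns the origin if $c_0+\|c\|\le0$. Otherwise it returns $d^2(1,\zeta)$, or $(d^2,0)$ if $c=0$.

Fix the random choices of an algorithm and run it on $\X_0$. Its queries determine at most $N$ directions. If it returns a parameter $(a,b)$ with $b\ne0$, add the direction $b/\|b\|$. These directions do not depend on the $v_i$. A uniform unit vector $v\in\R^{d-1}$ satisfies $\Pr[v\cdot\zeta\ge t]\le e^{-(d-1)t^2/2}$ for $0\le t<1$ \citep[Lemma~2.2]{ball1997}. So the probability that some direction is not ordinary is at most
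\[
2m(N+1)e^{-(d-1)/(2m)}\le4N^2N^{-3}\le1/10.
\]
With probability at least $9/10$, all directions are ordinary, and the algorithm returns the same output on the three bodies.

\emph{Conclusion.} Suppose that an algorithm locates REGROW with probability at least $2/3$ on every instance. Since $1/3+1/3+1/10<1$, with positive probability it returns a single interval containing the values for both $\X_0$ and $\X_m$. This interval has length at least $\log(m/32)$.

Now consider an algorithm that returns a parameter $(a,b)$, on the event that all directions are ordinary. If $(a,b)$ is not a bet on $\X_1$, the algorithm fails there. Suppose that it is a bet. If $b\ne0$, then $-b/\|b\|\in L_1$, so $\|b\|\le1$ by \eqref{eq:conebets}, and $\sqrt m\,b\cdot v_1\le1$. Thus $E_\alpha(x_1)\le2$, which also holds for $b=0$. By \eqref{eq:spike}, the regret is at least $\log(m/8)$, whereas the optimal regret is at most $\log6$. Averaging over the orthonormal system gives a fixed instance $\X_1$, with $\REGROW(\calQ)\ge-\log6$, on which the algorithm achieves an error below $\log(m/48)$ with probability at most $1/10$.
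\end{proof}

\end{document}
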